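# The Exact Complexity of Evacuation to Several Shelters — Existence of Earliest Arrival Transshipments Is $\mathrm P^{\#\mathrm P}$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

An earliest arrival transshipment sends given supplies to given demands so that, at every moment, as much flow as possible has arrived. With a single sink it always exists, and Baumann and Skutella compute it in time polynomial in the input plus output size. With several sinks it may fail to exist, and deciding whether it does is known to be NP-hard.

We determine the complexity of this question for rational data encoded in binary. Under polynomial-time many-one reductions it is PP-complete for every fixed number of at least two sinks, and $\mathrm P^{\#\mathrm P}$-complete when the number of sinks is part of the input. The lower bounds hold for acyclic networks with one source. The upper bounds hold for any number of sources.

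## 1. Introduction

An evacuation plan is most convincing if it is optimal for all deadlines at once. Such a plan exists whenever the safe area can take in any number of people. Shelters and lifeboats, however, hold only so many, and a planner must then first find out whether such a plan exists at all. We show that this question has exactly the power of polynomial-time computation with a counting oracle, although each individual deadline can be handled in polynomial time.

**Flows over time.** A network $N=(V,A)$ has capacities $u_e\ge0$ and transit times $\tau_e\ge0$ on its arcs. Each source $s\in S^+$ has a supply $v(s)>0$, and each sink $t\in S^-$ has a demand $d_t=-v(t)>0$. Supplies and demands both sum to $D$. Sources and sinks are called *terminals*. As usual, no arc enters a source or leaves a sink.

A *flow over time* starts at time $0$ and feeds each arc $e$ at a rate of at most $u_e$. Flow needs $\tau_e$ time units to cross $e$ and is conserved at all non-terminals at all times. As in [1], time is continuous. A *transshipment* is a flow over time that meets all supplies and demands. Ford and Fulkerson [8] reduce maximum flows over time to static min-cost flows. Hoppe and Tardos [16] find a transshipment of minimum time horizon in polynomial time; see also [7].

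**Earliest arrival flows.** The *earliest arrival pattern* $p(\theta)$ is the largest amount that can reach the sinks by time $\theta$ without exceeding any supply or demand. An *earliest arrival transshipment* is a transshipment that delivers $p(\theta)$ units by time $\theta$ for every $\theta\ge0$.

For one source and one sink, existence is due to Gale [10], and algorithms are due to Minieka [19] and Wilkinson [26]. These algorithms can take exponential time [27], and Disser and Skutella [4] show that even the average arrival time is NP-hard to compute. For several sources and one sink, Baumann and Skutella [1] give an algorithm that is polynomial in the input plus output size. They also derive existence from a submodular feasibility criterion. Schlöter and Skutella [22] solve the same problem in polynomial space.

With two sinks, existence can fail; see [6] and [1, Figure 1]. For zero transit times, Schmidt and Skutella [23] characterize the networks in which it never fails. Groß et al. [12] study approximate solutions. The work closest to ours is by Schlöter [21]. She considers *tight* instances, in which $D$ equals the maximum flow value for the minimum feasible time horizon. For these she proves that deciding existence is NP-hard, and she gives a polynomial-space algorithm based on submodular functions. To our knowledge, no stronger lower bound has been published. For a different problem, flows over time with arc costs and a budget, Kamiyama [17] has recently proved PP-hardness.

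**Our contribution.** The *existence problem* asks whether a given instance, with rational data in binary, has an earliest arrival transshipment. Completeness refers to polynomial-time many-one reductions.

**Theorem 1.1.** *The existence problem is $\mathrm P^{\#\mathrm P}$-complete. It remains so for tight instances on acyclic networks with one source.*

**Theorem 1.2.** *For every fixed number of at least two sinks, and any number of sources, the existence problem is PP-complete. It remains so for tight instances on acyclic networks with one source. Membership in PP holds even if the number of sinks is logarithmic in the input size.*

These results mark the limit of the existence theorem in [1]. By Toda's theorem [25], the two-sink problem lies outside the polynomial hierarchy unless the hierarchy collapses. In particular, barring such a collapse, neither existence nor non-existence has short, efficiently checkable certificates. Moreover, many sinks cannot be reduced to a fixed number of sinks unless $\mathrm{PP}=\mathrm P^{\#\mathrm P}$.

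The lower bounds rest on two constructions. The first is a network in which the earliest arrival property forces a sink to accumulate the number of solutions of a knapsack inequality. The second lets one count depend on the signs of earlier ones. Here the difficulty is that a min-cut gadget which tests the sign of an unknown number normally has an unknown optimal value, whereas demands must be written down in advance. We construct a gadget of polynomial size whose optimal value is zero for all of its exponentially many inputs.

**Outline.** Section 2 collects facts on flows and counting classes. In Section 3 we encode oracle computations in set functions. Section 4 turns these functions into networks. The matching upper bounds are proved in Section 5.

## 2. Preliminaries

We write $x^+=\max\{x,0\}$, and $[\,\cdot\,]$ is the $0/1$ value of a statement. For a flow over time, $\mathrm{arr}_t(\theta)$ is the amount that has reached $t$ by time $\theta$, and $\mathrm{arr}(\theta)=\sum_{t\in S^-}\mathrm{arr}_t(\theta)$.

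Let $S\subseteq S^+$, and let $\delta\ge0$ assign a deadline to each sink. We denote by $o(S,\delta)$ the maximum of $\sum_t\mathrm{arr}_t(\delta_t)$ over all flows out of $S$, ignoring supplies and demands. Delay arcs appended to the sinks reduce this to a common deadline. The theorem of Ford and Fulkerson [8] (see [24, Section 3]) therefore gives

$$
o(S,\delta)=\max_x\Big(\sum_t\delta_t\,x(t)-\sum_e\tau_ex_e\Big)=\min_\alpha\sum_{e=(w,w')}u_e(\alpha_{w'}-\alpha_w-\tau_e)^+ .\tag{1}
$$

Here $x$ ranges over static flows from $S$ to the sinks, with inflow $x(t)$ at $t$. The vector $\alpha\in\mathbb R^V$ satisfies $\alpha_s\le0$ for $s\in S$ and $\alpha_t\ge\delta_t$ for $t\in S^-$. In particular, $o$ can be evaluated in polynomial time, and it is integral for integral data.

**Lemma 2.1.** *Let $\wedge$ and $\vee$ denote the componentwise minimum and maximum, and let $\eta\ge0$ be a scalar. Then*

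$$o(S\cup S',\delta\wedge\delta')+o(S\cap S',\delta\vee\delta')\le o(S,\delta)+o(S',\delta'),\tag{2}$$

$$o(S,(\delta+\eta)\wedge\delta')+o(S,\delta\vee(\delta'-\eta))\le o(S,\delta)+o(S,\delta').\tag{3}$$

*Proof.* This is a standard uncrossing argument; cf. [20]. The objective of the minimum in (1) is a sum of convex functions of differences. It is thus submodular and unchanged when a constant is added to $\alpha$. Let $\alpha,\alpha'$ be optimal for the two terms on the right. For the terms on the left, use $\alpha\wedge\alpha'$ and $\alpha\vee\alpha'$ in (2), and $(\alpha+\eta)\wedge\alpha'$ and $\alpha\vee(\alpha'-\eta)$ in (3). $\square$

For integral transit times and an integral horizon $T$, the *time-expanded network* has nodes $(w,\xi)$ for $w\in V$ and $\xi=1,\dots,T$. An arc $e=(w,w')$ yields arcs of capacity $u_e$ from $(w,\xi)$ to $(w',\xi+\tau_e)$. We merge all copies of a source $s$ into one node $s$. Integrating a flow over time over the intervals $[\xi-1,\xi)$ gives a static flow in this network, and spreading a static flow uniformly over these intervals gives a flow over time [7]. For integral $\delta\le T$, the value $o(S,\delta)$ is the minimum capacity leaving a node set that contains $S$, no other source, and no $(t,\xi)$ with $\xi\le\delta_t$.

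For a set $X$ of terminals put

$$o^\theta(X):=o(X\cap S^+,\theta\mathbf 1_{S^-\setminus X}),\qquad\kappa^\theta(X):=o^\theta(X)+D-v(X).$$

Both functions are convex in $\theta$ by (1) and submodular in $X$ by (2). Attaching a supersource and a supersink to the time-expanded network and applying the max-flow min-cut theorem gives

$$p(\theta)=\min_X\kappa^\theta(X).\tag{4}$$

(Rational $\theta$ are handled by scaling time, and all others by monotonicity and continuity.) The case $p(\theta)=D$ is Klinz's criterion [1, Lemma 2.1]: a transshipment with horizon $\theta$ exists if and only if $o^\theta(X)\ge v(X)$ for all $X$.

The next lemma is [1, Corollary 3.2] with arcs and time reversed.

**Lemma 2.2 (Baumann and Skutella).** *If $S^+=\{s\}$ and $p(T)=o^T(\{s\})$, then $p(\theta)=o^\theta(\{s\})$ for all $\theta\le T$.*

We also need some facts on counting. GapP is the class of differences of two #P functions. It contains the integer functions computable in polynomial time and is closed under exponential sums and polynomial products. A language is in PP if and only if it has the form $\{I\mid \varphi(I)\ge0\}$ with $\varphi\in\mathrm{GapP}$ [5]. We have $\mathrm P^{\mathrm{PP}}=\mathrm P^{\#\mathrm P}$, and PP is closed under polynomial-time truth-table reductions [2, 9].

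A *gap function* $\varphi:\{0,1\}^k\to\mathbb Z$ is one that is given by two Boolean circuits $C^+,C^-$ as

$$\varphi(y)=\#\{w\mid C^+(y,w)=1\}-\#\{w\mid C^-(y,w)=1\}.$$

The closure properties above can be carried out on such circuits in polynomial time.

## 3. Constructing a hard set function

A function on $\{0,\dots,2^n-1\}$ is *bit-affine* if it is an affine function of the $n$ binary digits of its argument. A *term* in the variables $y\in\{0,1\}^k$ is a function

$$\psi(y)=-W\sum_{0\le j<a\cdot y}\big(3j+\chi(j)\big),\qquad\chi(j)=[\ell(j)>0].$$

Here $W>0$ is rational, $\ell$ is bit-affine on $\{0,\dots,2^n-1\}$ with integer coefficients, and $a\in\mathbb Z_{\ge0}^k$ has coordinate sum at most $2^n$. A function is *admissible* if it is given as a linear form $c\cdot y$ plus a list of terms. Every admissible function vanishes at $0$. The definition describes what the networks of Section 4 can express.

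**Example.** *Take $k=1$, a single term with $W=1$ and $a=2^n$, and $c=3\binom{2^n}2+K$. Then $F(1)=K-\#\{j\mid\ell(j)>0\}$. So $F$ is nonnegative if and only if at most $K$ binary vectors violate the knapsack inequality $\ell\le0$.*

**Theorem 3.1.** *Deciding whether an admissible function is nonnegative on $\{0,1\}^k$ is $\mathrm P^{\#\mathrm P}$-hard. For every fixed $k\ge1$ it is PP-hard.*

### 3.1. Reading a sign at no cost

A *cut polynomial* in a number $x$ and binary variables $Z$ is an integer polynomial

$$E(x,Z)=e_0(x)+\sum_ie_i(x)Z_i-\sum_{i<j}J_{ij}Z_iZ_j ,$$

where the $e_i$ have degree at most two and the $J_{ij}$ are nonnegative constants.

**Lemma 3.2.** *In time polynomial in $L$ one can construct a cut polynomial $E$ with a distinguished variable $Z_*$ such that the following holds for every integer $x$ with $-2^L\le x<2^L$. The minimum of $E(x,\cdot)$ is $0$, and every minimizer has $Z_*=[x\ge0]$.*

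Before the proof we explain the idea. We would like to guess the digits of a number $c$ and charge $(x-c)^2$, but the products of digits then have the wrong sign. As in roof duality [14], we repair the signs by using a second, complemented copy of the digits. The two copies might now gain by disagreeing. Forbidding a few digit values prevents this, at the price that only a Cantor-like set of numbers can be represented. Polynomially many translates of such sets cover the whole range, by a shifting argument in the spirit of [15]. Parametric cut problems with exponentially many breakpoints go back to Carstensen [3]; what we need in addition is exact control of the optimal value.

*Proof.* Put $R=2L+1$, $g=4R$, $B=gR$ and $\beta=B-g-1$. For $0\le n\le L$ let

$$C_n:=\Big\{\sum_{0\le i<n}c_iB^i\ \Big|\ c_i\in\{0,\dots,\beta\}\Big\}.$$

*Step 1: a nonnegative cut polynomial $E_n$ that can vanish exactly for $x\in C_n$.* Take binary variables $P_{i,m},Q_{i,m}$ for $0\le i<n$ and $1\le m\le\beta$. Write

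$$c_i=\sum_mP_{i,m},\qquad c_i'=\sum_m(1-Q_{i,m}),\qquad c=\sum_ic_iB^i,\qquad c'=\sum_ic_i'B^i .$$

Then

$$E_n:=2x^2-2x(c+c')+2\sum_{i\ne j}B^{i+j}c_ic_j'+\sum_iB^{2i}\sum_m(2m-1)(P_{i,m}+1-Q_{i,m})$$

is a cut polynomial. We have $\sum_m(2m-1)P_{i,m}\ge c_i^2$, with equality if the ones come first, and likewise for $c_i'$. With $\Delta_i=B^i(c_i-c_i')$ this gives

$$E_n\ \ge\ 2(x-c)(x-c')+\sum_i\Delta_i^2\ =\ 2\Big(x-\frac{c+c'}2\Big)^2+\frac12\Big(2\sum_i\Delta_i^2-\Big(\sum_i\Delta_i\Big)^2\Big).$$

Equality can be attained for every choice of the digits $c_i,c_i'$.

We claim that the last bracket is positive unless all $\Delta_i$ vanish. Let $i$ be the largest index with $\Delta_i\ne0$. Put $t=|\Delta_i|\ge B^i$, $t'=|\Delta_{i-1}|$ and $\rho=\sum_{j\le i-2}|\Delta_j|$, where missing terms are zero. Then $t'\le\beta t/B$ and $\rho\le t/B$. The bracket is at least

$$2t^2+2t'^2-(t+t'+\rho)^2=(t-t')^2-2\rho(t+t')-\rho^2\ \ge\ \frac{t^2}{B^2}\big((g+1)^2-4B-1\big).$$

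This is positive because $4B=g^2$. Hence $E_n\ge0$, and $E_n(x,\cdot)$ has a zero if and only if $x\in C_n$.

*Step 2: covering.* For $0\le r<R$ let $\sigma_{n,r}=rg\sum_{i<n}B^i$, which is less than $B^n$. The sets

$$\sigma_{n,r}+mB^n+C_n\qquad(0\le n\le L,\ \ 0\le r<R,\ \ 0\le m<B)\tag{5}$$

consist of nonnegative integers. We claim that they cover $\{0,\dots,2^L-1\}$.

Numbers below $B$ are covered with $n=0$. Otherwise let $B^n\le x<B^{n+1}$, and let $x_i$ be the digits of $x$ in base $B$. For $i<n$, digit $i$ of $x-\sigma_{n,r}$ is congruent to $x_i-rg$ or $x_i-rg-1$ modulo $B$. It can exceed $\beta$ only if $x_i-rg$ is one of the $g+1$ consecutive residues $-g,\dots,0$. As $r$ varies, the residues $x_i-rg$ are spaced $g$ apart, so this happens for at most two values of $r$. Since $2n<R$, some $r$ works for all $i<n$. This proves the claim.

*Step 3: selecting a translate.* Let $\mu$ be the number of triples $(n,r,m)$ in (5). For each triple put $\omega=\sigma_{n,r}+mB^n$ and form $E_n(-1-x-\omega,\cdot)$ and $E_n(x-\omega,\cdot)$. List the polynomials of the first kind as $H_1,\dots,H_\mu$ and those of the second kind as $H_{\mu+1},\dots,H_{2\mu}$, on disjoint sets of variables $Z^1,\dots,Z^{2\mu}$. All $H_j$ are nonnegative. For $x$ in the given range, some $H_j(x,\cdot)$ has a zero, and every such $j$ satisfies $[j>\mu]=[x\ge0]$.

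Add binary variables $\nu_1,\dots,\nu_{2\mu-1}$, put $\nu_0=1$ and $\nu_{2\mu}=0$, and define

$$
\begin{aligned}
E:={}&\sum_j\Big(H_j(x,Z^j)-(1-\nu_{j-1})H_j(x,\mathbf 0)-\nu_jH_j(x,\mathbf 1)\Big)\\
&+M\sum_j\Big(\nu_j(1-\nu_{j-1})+\sum_{z\in Z^j}\big(z(1-\nu_{j-1})+\nu_j(1-z)\big)\Big).
\end{aligned}
$$

Here $M$ is an integer of polynomial length that exceeds the absolute value of the first line throughout the range. This is a cut polynomial, and it is positive unless the second line vanishes.

The second line vanishes exactly if there is an index $j$ such that $\nu_i=1$ and $Z^i=\mathbf 1$ for $i<j$, $\nu_j=0$, and $\nu_i=0$ and $Z^i=\mathbf 0$ for $i>j$. In that case $E=H_j(x,Z^j)$, with $Z^j$ unconstrained. The lemma follows with $Z_*=\nu_\mu$. $\square$

### 3.2. Encoding an oracle computation

Every gap function becomes admissible once large enough quadratic monomials are subtracted.

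**Lemma 3.3.** *Given a gap function $\varphi$ on $\{0,1\}^k$, one can compute in polynomial time an integer $K\ge0$ such that*

$$\varphi(y)-\varphi(0)-\sum_{i<j}J_{ij}y_iy_j$$

*is admissible for all rationals $J_{ij}\ge K$. Its representation can be computed in polynomial time. Moreover, $-Jy_iy_j$ is admissible for $i\neq j$ and $J\ge0$.*

*Proof.* For the last statement with $J>0$, take the term with $a\cdot y=y_i+y_j$, $\ell=0$ and $W=J/3$.

Identify $y$ with the number $\sum_i2^{i-1}y_i$. The difference $\varphi(z+1)-\varphi(z)$, with $z+1$ taken modulo $2^k$, is a gap function of $z$. We encode each of its two circuits by one linear equation, in the standard way (see, e.g., [17]).

Assume that all gates are NAND gates. For a gate with inputs $b,b'$, the equation $b+b'+2b''-b'''-2=0$ has a unique binary solution $(b'',b''')$, and $b''$ is the value of the gate. Further equations set the output to one and set padding bits to zero. Each left-hand side is an integer in $[-3,2]$. Their combination with coefficients $1,4,4^2,\dots$ therefore vanishes only if all of them do.

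We obtain $m$ and integral bit-affine functions $\ell^+,\ell^-$ on $k+m$ bits such that

$$\varphi(z+1)-\varphi(z)=\sum_{0\le w<2^m}\big([\ell^+(2^mz+w)=0]-[\ell^-(2^mz+w)=0]\big).$$

Put $a_i=2^{m+i-1}$. Telescoping gives

$$\varphi(y)-\varphi(0)=\sum_{j<a\cdot y}\big([\ell^+(j)=0]-[\ell^-(j)=0]\big).$$

The summand equals

$$2-[\ell^+>0]-[-\ell^+>0]-[1+\ell^->0]-[1-\ell^->0].$$

Consider the four terms with these indicators, vector $a$ and weight $W=1$. Their sum is

$$\varphi(y)-\varphi(0)-2\,a\cdot y-12\binom{a\cdot y}2 .$$

On binary vectors, $\binom{a\cdot y}2$ equals $\sum_{i<j}a_ia_jy_iy_j$ plus a linear form. So $K=12a_k^2$ suffices. $\square$

We now chain the sign gadgets of Lemma 3.2. The use of complementary pairs of variables and of geometrically decreasing weights is classical; see [11, 18].

*Proof of Theorem 3.1.* If $\gamma$ is the value of a GapP function on a given input, then $\gamma y_1$ is admissible by Lemma 3.3 with one variable. It is nonnegative if and only if $\gamma\ge0$. Adding unused variables gives PP-hardness for every fixed $k$.

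Now fix a clocked polynomial-time machine with a PP-complete oracle, together with an input. We may assume that the machine asks exactly $q$ queries and that its output is the last answer. Suppose the first $i-1$ answers are $y_1,\dots,y_{i-1}$. The correct answer to the next query is then $[x_i\ge0]$ for a gap function $x_i=x_i(y_1,\dots,y_{i-1})$. Choose a polynomially bounded $L$ with $|x_i|<2^L$ throughout, and take $E$ from Lemma 3.2.

Block $i$ of our variables consists of two copies $Z^{(i)},\bar Z^{(i)}$ of the variables of $E$. Their distinguished variables are called $y_i$ and $\bar y_i$. Put

$$G_i:=E(x_i,Z^{(i)})+E(-1-x_i,\bar Z^{(i)}).$$

This is a nonnegative integer. Whatever the earlier blocks are, block $i$ can be chosen so that $G_i=0$. Moreover, $G_i=0$ implies $y_i=[x_i\ge0]$ and $\bar y_i=1-y_i$.

The function $G_i$ is a sum of quadratic monomials with nonpositive coefficients and of polynomially many gap functions. Each of the latter depends only on $y_1,\dots,y_{i-1}$ and at most one variable of block $i$. Apply Lemma 3.3 to each of them, as a function of these variables only, and let $K$ be the sum of all resulting constants. Define

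$$\hat G_i:=G_i-K\Big(\sum_{j<i}(y_j+\bar y_j-1)\Big)\Big(\sum_{j<i}y_j+\sum_{z\in\text{block }i}z\Big).$$

The correction is a linear form plus quadratic monomials with nonpositive coefficients. The coefficient is at most $-K$ for every pair of variables that occur together in one of the gap functions. Hence $\hat G_i-\hat G_i(0)$ is admissible. If $G_1=\dots=G_{i-1}=0$, then the first factor of the correction vanishes and $\hat G_i=G_i$.

Let $M$ be an integer of polynomial length that bounds all $|\hat G_i|$, and put

$$F_0:=y_q-1+\sum_{i=1}^q(M+1)^{q-i}\,\hat G_i .$$

Consider an assignment in which some $G_i$ is nonzero, and take the first such $i$. Then

$$F_0\ \ge\ -1+(M+1)^{q-i}-M\sum_{j>i}(M+1)^{q-j}\ =\ 0 .$$

Assignments with all $G_i=0$ exist. In each of them the $y_i$ are the correct answers and $F_0=y_q-1$. Thus $F_0$ is nonnegative if and only if the machine accepts.

The function $F_0-F_0(0)$ is admissible, so it remains to restore the constant. Take a new variable $y_0$ and a bound $M'\ge2\max|F_0|$ of polynomial length, and put

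$$F:=F_0-F_0(0)+y_0F_0(0)+M'(1-y_0)\sum_zz ,$$

where $z$ runs over all old variables. The summand $y_0F_0(0)$ is a gap function of one variable, so $F$ is admissible by Lemma 3.3. For $y_0=0$ we have $F\ge0$, and for $y_0=1$ we have $F=F_0$. $\square$

## 4. Turning the set function into a network

**Theorem 4.1.** *Given an admissible function $F$ of $k$ variables, one can construct in polynomial time a tight instance on an acyclic network with one source and $k+1$ sinks that has an earliest arrival transshipment if and only if $F\ge0$.*

Our building block is the counting gadget of Disser and Skutella [4, Lemma 1]. We state and prove it in the form we need. The cost of a static flow is measured by transit times.

**Lemma 4.2.** *Let $\lambda$ be nonnegative, nondecreasing and bit-affine on $\{0,\dots,2^n-1\}$. One can construct in polynomial time an acyclic two-terminal network, the* counter *for $\lambda$, with maximum static flow value $2^n$, in which a cheapest flow of value $z$ costs $\int_0^z\lambda(\lfloor\zeta\rfloor)\,d\zeta$. The arcs into its exit have total capacity $2^n$.*

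*Proof.* For $n=0$ take one arc of capacity $1$ and transit time $\lambda(0)$. For $n\ge1$ let $C=2^{n-1}$, and take the counter for the first $C$ values. Let $s$ be its entry, $t$ its exit and $c$ its cost function. Add a new entry $s'$, a new exit $t'$ and four arcs of capacity $C$. The arcs $(s',s)$ and $(t,t')$ have transit time $0$. The arcs $(s',t)$ and $(s,t')$ have transit time $\gamma=(\lambda(C-1)+\lambda(C))/2$.

A flow of value $z$ can send $y$ units through the old counter if and only if $0\le y\le\min\{z,2C-z\}$. Its least cost is then $c(y)+\gamma(z-y)$. Since $\gamma\ge\lambda(C-1)$, the largest $y$ is optimal. The cost is therefore $c(z)$ for $z\le C$ and $c(2C-z)+2\gamma(z-C)$ for $z\ge C$.

Bit-affinity gives $\lambda(C-1-j)=\lambda(C-1)+\lambda(0)-\lambda(j)$. So the slope on $(C+j,C+j+1)$ is

$$2\gamma-\lambda(C-1-j)=\lambda(C)-\lambda(0)+\lambda(j)=\lambda(C+j).\qquad\square$$

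Let $\ell$ and $\chi$ belong to a term, and choose $\varepsilon>0$ with $|\varepsilon(\ell(j)-\frac12)|<\frac12$ for all $j$. The *fork* for $\ell$ consists of three counters:

- a *stem* from $s$ to a middle node, with $\lambda_0(i)=i$ for $0\le i<2^{n+1}$;
- a branch from the middle node to a node $r$, with $\lambda_1(j)=j+1$ for $0\le j<2^n$;
- a branch from the middle node to a node $r'$, with $\lambda_2(j)=j+1-\varepsilon(\ell(j)-\frac12)$ for $0\le j<2^n$.

The two branches compete for the cheap units of the stem, and $\chi(j)$ records which branch wins in round $j$. Let $o(\theta,\theta')$ be the value (1) for the fork, with deadline $\theta$ at $r$ and $\theta'$ at $r'$.

**Lemma 4.3.** *Suppose a flow over time in the fork satisfies $\mathrm{arr}_r(\theta)+\mathrm{arr}_{r'}(\theta)=o(\theta,\theta)$ for all $\theta\le T$. Then at almost every time $\theta\le T$ it enters $r$ at rate*

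$$b(\theta):=\#\{j\mid 3j+1+\chi(j)<\theta\}.$$

*Proof.* Sort all values $\lambda_1(j)$ and $\lambda_2(j)$ as $m_0<m_1<\cdots$. By (1) and Lemma 4.2,

$$o(\theta,\theta)=\sum_i(\theta-i-m_i)^+ .$$

The value $\lambda_1(j)$ has position $i=2j+\chi(j)$, and there $i+m_i=3j+1+\chi(j)$.

In the maximum in (1), adding $\eta$ to the deadline of $r$ has the same effect as subtracting $\eta$ from all $\lambda_1(j)$. Let $\theta\in(0,T)$ differ from all $i+m_i$. For small $|\eta|$, neither the sorted order nor the set of positive summands changes. Hence $o(\theta+\eta,\theta)=o(\theta,\theta)+\eta b(\theta)$. Since $\mathrm{arr}_r(\theta+\eta)+\mathrm{arr}_{r'}(\theta)\le o(\theta+\eta,\theta)$, we get

$$\mathrm{arr}_r(\theta+\eta)-\mathrm{arr}_r(\theta)\le\eta\,b(\theta)$$

for both signs of $\eta$. The Lipschitz function $\mathrm{arr}_r$ thus has derivative $b$ almost everywhere. $\square$

**Example.** *Let $n=1$ and $\ell(j)=j$. In an earliest arrival flow, the total arrival rate rises by one at each of the times $1$, $2+\varepsilon/2$, $4-\varepsilon/2$ and $5$. The first and the last of these units go to $r$. A flow that neglects $r'$ could raise the rate into $r$ at times $1$ and $3$. So a demand behind $r$ can be feasible and yet incompatible with earliest arrival.*

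*Proof of Theorem 4.1.* Let $M>0$ be a bound on $|F|$ of polynomial length. For each $i$ we first add to $F$ the admissible function

$$3My_i-M\sum_{j<2y_i}3j ,\tag{6}$$

which is identically zero. Write the result as $F(y)=c\cdot y+\sum_h\psi_h(y)$, where $\psi_h$ has data $W_h,a_h,n_h,\ell_h,\chi_h$.

*The network.* For each $h$ take the fork for $\ell_h$ and multiply its capacities by $W_h$. All forks share the source $s$. The sinks are $t_0,\dots,t_k$. We add the following arcs, all of transit time zero:

- $(r_h,t_i)$ of capacity $W_ha_{h,i}$, for $1\le i\le k$;
- $(r_h,t_0)$ and $(r_h',t_0)$, each of capacity $W_h2^{n_h}$.

The network is acyclic, and $t_0$ can take everything that leaves the forks. Let $o_h$ and $b_h$ refer to the unscaled forks. Then

$$\Omega(\theta):=o^\theta(\{s\})=\sum_hW_h\,o_h(\theta,\theta).$$

For an integer $T\ge\max_h2^{n_h+2}$, define the demands $d=(d_1,\dots,d_k)$, the supply and the remaining demand by

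$$d:=(T-1)\sum_hW_ha_h-c,\qquad v(s):=\Omega(T),\qquad d_0:=\Omega(T)-\sum_{i\ge1}d_i .$$

In this range all of them are affine in $T$. By (6), every $d_i$ with $i\ge1$ has positive slope. Their sum has slope at most $\sum_hW_h2^{n_h}$, while $\Omega$ has twice this slope. We can therefore compute a $T$ of polynomial length for which all demands are positive.

The times $3j+1+\chi_h(j)$ increase with $j$ and are at most $T$. For every $y\in\{0,1\}^k$ this gives

$$\sum_hW_h\int_0^T\min\{b_h(\theta),a_h\cdot y\}\,d\theta=\sum_hW_h\sum_{j<a_h\cdot y}\big(T-1-3j-\chi_h(j)\big)=d\cdot y+F(y).\tag{7}$$

*The pattern.* We check Klinz's criterion at time $T$. It is trivial if $s\notin X$. If $s\in X$ and $t_0\notin X$, then $o^T(X)=\Omega(T)\ge v(X)$.

In the remaining case let $y$ indicate the sinks outside $X$, so that $v(X)=d\cdot y$. We may assume $y\ne0$. In each fork, send a cheapest static flow of value $W_h\,a_h\cdot y$ to $r_h$ and on to these sinks. By (1), (7) and the terms (6),

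$$o^T(X)\ \ge\ \sum_hW_h\sum_{j<a_h\cdot y}(T-1-2j)\ \ge\ d\cdot y+F(y)+\sum_hW_h\binom{a_h\cdot y}2\ \ge\ d\cdot y+F(y)+M\ \ge\ d\cdot y .$$

Hence $p(T)=\Omega(T)$, and Lemma 2.2 gives $p=\Omega$ on $[0,T]$. In particular, the instance is tight. A transshipment thus has the earliest arrival property if and only if every fork $h$ delivers $W_ho_h(\theta,\theta)$ by each time $\theta\le T$.

*The equivalence.* Suppose an earliest arrival transshipment exists. By Lemma 4.3 it enters $r_h$ at rate $W_hb_h(\theta)$. The sinks indicated by $y$ therefore receive at most the left-hand side of (7). They do receive $d\cdot y$, so $F(y)\ge0$.

Conversely, suppose $F\ge0$. In each fork take an earliest arrival flow with horizon $T$ from $s$ to $\{r_h,r_h'\}$, viewed as one sink. Such a flow exists [19, 26, 7]. By Lemma 4.3 it enters $r_h$ at rate $W_hb_h$, which is constant on every interval $(\xi-1,\xi)$.

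Consider the transportation problem with one supplier for each fork $h$ and each such interval. The supplier holds the amount $W_hb_h$ arriving in that interval and may send up to $W_ha_{h,i}$ to $t_i$. By the max-flow min-cut theorem, the demands $d_1,\dots,d_k$ can be met if and only if the left-hand side of (7) is at least $d\cdot y$ for all $y$. This holds because $F\ge0$.

Spread a solution uniformly over each interval, and send all remaining flow to $t_0$. Then $t_0$ receives exactly $d_0$, and we have an earliest arrival transshipment. $\square$

Theorems 3.1 and 4.1 together prove the lower bounds in Theorems 1.1 and 1.2.

## 5. Deciding existence with a counting oracle

We now allow any number of sources and sinks, and let $k$ be the number of terminals. By scaling time and flow we make all data integral. In polynomial time we either find that there is no transshipment, and reject, or compute the minimum time horizon $T$ [16, 7]. An earliest arrival transshipment delivers everything by time $T$.

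### 5.1. The structure of the pattern in solvable instances

Call a set $X$ of terminals *critical at $\theta$* if $\kappa^\theta(X)=p(\theta)$. By (4) and submodularity there is a unique maximal critical set $X_\theta$. For rational $\theta$, both $p(\theta)$ and $X_\theta$ can be found in polynomial time by submodular function minimization [13].

For one sink, the pattern is described by a chain of source sets [1, Theorem 3.4]. The following lemma provides a substitute for several sinks.

**Lemma 5.1.** *Suppose an earliest arrival transshipment exists.*

*(a) The times at which a given set is critical form a closed interval, possibly empty.*

*(b) The set $X_\theta$ takes at most $(k+1)^2$ values.*

*Proof.* Fix an earliest arrival transshipment and put

$$\sigma(S,\delta):=o(S,\delta)+v(S^+\setminus S)-\sum_t\mathrm{arr}_t(\delta_t).$$

Flow from $S$ contributes at most $o(S,\delta)$ to the sum, and all other flow at most $v(S^+\setminus S)$. So $\sigma\ge0$. Call $(S,\delta)$ *exact* if $\sigma(S,\delta)=0$. By (2), if $(S,\delta)$ and $(S',\delta')$ are exact, then so are their *join* $(S\cup S',\delta\wedge\delta')$ and their *meet* $(S\cap S',\delta\vee\delta')$.

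Write $\langle X,\theta\rangle=(X\cap S^+,\theta\mathbf 1_{S^-\setminus X})$. Since $p=\mathrm{arr}$,

$$\kappa^\theta(X)-p(\theta)=\sigma\langle X,\theta\rangle+\sum_{t\in X\cap S^-}\big(d_t-\mathrm{arr}_t(\theta)\big).$$

Thus $X$ is critical at $\theta$ if and only if $\langle X,\theta\rangle$ is exact and all sinks in $X$ are full at time $\theta$.

(a) Closedness follows from continuity. Let $X$ be critical at $\theta_1$ and $\theta_2$, and let $\theta_1<\theta<\theta_2$. Split $S^-\setminus X$ into the part $B_1$ outside $X_\theta$ and the part $B_2$ inside $X_\theta$. The sinks in $B_2$ are full at time $\theta$. Let $\sigma[\lambda,\mu]$ be the value of $\sigma$ for the sources $X\cap S^+$ and deadlines $\lambda$ on $B_1$, $\mu$ on $B_2$ and $0$ elsewhere.

Form the join of $\langle X,\theta_2\rangle$ and $\langle X_\theta,\theta\rangle$, and then its meet with $\langle X,\theta_1\rangle$. This shows $\sigma[\theta,\theta_1]=0$. With $\eta=\theta_2-\theta$ we claim that

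$$\sigma[\theta_2,\theta_1+\eta]+\sigma[\theta,\theta]\ \le\ \sigma[\theta,\theta_1]+\sigma[\theta_2,\theta_2]\ =\ 0 .$$

For the $o$-parts this is (3). The arrival amounts at $B_1$ are the same on both sides. For $t\in B_2$ we have $\mathrm{arr}_t(\theta)=\mathrm{arr}_t(\theta_2)$ and $\mathrm{arr}_t(\theta_1+\eta)\ge\mathrm{arr}_t(\theta_1)$. This proves the claim, so $\langle X,\theta\rangle$ is exact. The sinks in $X$ are already full at $\theta_1$. Hence $X$ is critical at $\theta$.

(b) Let $\theta<\theta'$, and suppose the same sinks are full at both times. The join of $\langle X_\theta,\theta\rangle$ and $\langle X_{\theta'},\theta'\rangle$ is $\langle X_\theta\cup X_{\theta'},\theta\rangle$. So $X_\theta\cup X_{\theta'}$ is critical at $\theta$, and maximality gives $X_{\theta'}\subseteq X_\theta$. The set of full sinks is constant on each of at most $k+1$ intervals that cover the time axis. On each of them $X_\theta$ takes at most $k+1$ values. $\square$

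**Corollary 5.2.** *In polynomial time one can either conclude that no earliest arrival transshipment exists, or find rationals $0=\theta_0<\dots<\theta_m=T$ and sets $X^1,\dots,X^m$ such that $X^i$ is critical at both $\theta_{i-1}$ and $\theta_i$.*

*Proof.* Assume first that an earliest arrival transshipment exists. Let $U=\sum_eu_e$. By (1), every $\kappa^\theta(X)$ is a maximum of finitely many affine functions of $\theta$ with integer coefficients and slopes in $[0,U]$. So $T$ and all finite endpoints of the intervals in Lemma 5.1(a) are fractions with denominator at most $U$. Distinct fractions of this kind are at least $1/U^2$ apart.

Given $\theta_{i-1}<T$, let $X^i=X_\theta$ for $\theta=\theta_{i-1}+1/(2U^2)$. The interval of $X^i$ then contains $\theta_{i-1}$. Let $\theta_i$ be its last point in $[0,T]$. We find this point by bisection and continued fraction rounding. The sets $X^i$ are distinct, so we reach $T$ within $(k+1)^2$ rounds.

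On an arbitrary instance we run the same procedure for at most $(k+1)^2$ rounds and check its output. If it fails, we reject. $\square$

### 5.2. A submodular criterion

Multiply all times, supplies and demands by a common denominator of the $\theta_i$, so that these become integers too. For $\xi=1,\dots,T$ let $X(\xi)=X^i$, where $\theta_{i-1}<\xi\le\theta_i$. Put

$$\Gamma:=\sum_{\xi=1}^T\kappa^\xi(X(\xi)).$$

Let OPT be the maximum of $\sum_{\xi=1}^T\mathrm{arr}(\xi)$ over all transshipments in the time-expanded network.

**Lemma 5.3.** *An earliest arrival transshipment exists if and only if $\mathrm{OPT}\ge\Gamma$.*

*Proof.* If one exists, then $X(\xi)$ is critical at $\xi$ by Lemma 5.1(a), so it attains $\Gamma$.

Conversely, every transshipment satisfies $\mathrm{arr}(\xi)\le p(\xi)\le\kappa^\xi(X(\xi))$. If it attains $\Gamma$, equality holds throughout. Spread it uniformly over the unit intervals. On $[\xi-1,\xi]$ the function $\mathrm{arr}$ is then linear, and it agrees at both ends with the convex function $\theta\mapsto\kappa^\theta(X(\xi))$. At a left end $\theta_{i-1}$ this holds by Corollary 5.2. Hence $\mathrm{arr}(\theta)\ge\kappa^\theta(X(\xi))\ge p(\theta)$ on the whole interval. $\square$

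OPT is the value of a linear program of exponential size. The sets $X(\xi)$ supply a candidate for an optimal dual solution, and it suffices to test this candidate against unit changes at the terminals.

For an integer vector $z$ indexed by the terminals and for $c\in\mathbb Z$, let

$$S_c=\{s\in S^+\mid z_s\ge c\},\qquad\delta^c_t=\min\{T,(c-z_t)^+\}.$$

Define

$$\Phi(z):=TD-\sum_wv(w)z_w+\sum_{c\in\mathbb Z}o(S_c,\delta^c).\tag{8}$$

Only the indices with $\min z<c\le\max z$ contribute. Finally, put $z^*_w:=\#\{\xi\mid w\in X(\xi)\}$ and

$$G(Y):=\Phi(z^*+\mathbf 1_Y)-\Gamma\qquad\text{for }Y\subseteq S^+\cup S^- .$$

**Theorem 5.4.** *Suppose the procedure of Corollary 5.2 does not reject. Then $G$ is submodular, and an earliest arrival transshipment exists if and only if $G\ge0$.*

*Proof.* Submodularity follows by applying (2) to each summand of (8).

A unit of flow that ends in $(t,\xi)$ contributes $T-(\xi-1)$ to the objective defining OPT. By linear programming duality, OPT is thus the minimum of

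$$\Psi(\pi,z):=TD-\sum_wv(w)z_w+\sum_{(a,b)}u_{(a,b)}(\pi_a-\pi_b)^+ .$$

Here $(a,b)$ runs over the arcs of the time-expanded network and $\pi$ is a real vector on its nodes. The constraints are $\pi_s=z_s$ for sources and $\pi_{(t,\xi)}\le z_t+\xi-1$ for copies of sinks.

We first show that, for integral $z$, the minimum of $\Psi(\cdot,z)$ over integral feasible $\pi$ is $\Phi(z)$. The last sum in $\Psi$ is the total capacity leaving the level sets $\{\pi\ge c\}$, $c\in\mathbb Z$. Such a set contains exactly the sources $S_c$, and no $(t,\xi)$ with $\xi\le\delta_t^c$. Hence $\Psi(\pi,z)\ge\Phi(z)$. Conversely, take a minimum cut $U_c$ for $o(S_c,\delta^c)$ for each $c$ with $\min z<c\le\max z$. Then $\pi=\min z+\sum_c\mathbf 1_{U_c}$ is feasible, and subadditivity of $x\mapsto x^+$ gives $\Psi(\pi,z)\le\Phi(z)$.

Next we show $\Phi(z^*)\le\Gamma$. Let $\pi$ be the sum of the indicator vectors of minimum cuts for $o^{\xi'}(X(\xi'))$, $\xi'=1,\dots,T$. The cut for $\xi'$ can contain $(t,\xi)$ only if $t\in X(\xi')$ or $\xi'<\xi$. So $(\pi,z^*)$ is feasible, and subadditivity gives $\Psi(\pi,z^*)\le\Gamma$.

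If $\mathrm{OPT}\ge\Gamma$, then $G\ge0$ by weak duality. Now suppose that $G\ge0$ but $\mathrm{OPT}<\Gamma$. From $G(\emptyset)\ge0$ we get $\Phi(z^*)=\Gamma$. Choose an integral feasible $\pi$ with $\Psi(\pi,z^*)=\Gamma$. This point does not minimize the convex function $\Psi$, so there is a feasible descent direction.

We conclude with the usual local optimality argument for node potentials [20]. Since $\sum_wv(w)=0$, the function $\Psi$ and the constraints involve only differences of two variables. We may therefore assume that the direction is nonnegative. The indicator vectors of its upper level sets are then feasible directions, and the directional derivative is the integral of theirs. So one of them is a descent direction.

All breakpoints and bounds are integers. A full unit step in this $0/1$ direction therefore stays feasible, and $\Psi$ is linear along it. It leads to an integral point $(\pi',z^*+\mathbf 1_Y)$ with $\Psi<\Gamma$. Thus $G(Y)<0$, a contradiction. Lemma 5.3 completes the proof. $\square$

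*Proof of Theorems 1.1 and 1.2.* Only the upper bounds remain. The vector $z^*$ is computable in polynomial time. Both $\Gamma$ and (8) are exponential sums of integers computable in polynomial time. So $G(Y)$ is a GapP function of the instance and $Y$. Submodular function minimization [13] then decides whether $G\ge0$ in polynomial time with a #P oracle. This proves Theorem 1.1.

For $z=z^*+\mathbf 1_Y$, the summand with index $c$ in (8) depends on $Y\cap S^+$ only if $c=z_s^*+1$ for some source $s$. There are at most $k$ such indices. Hence

$$G(Y)=G_1(Y)+G_2(Y\cap S^-),$$

where $G_1$ is computable in polynomial time and $G_2$ is in GapP.

Fix $Y^-\subseteq S^-$. The function $Y^+\mapsto G_1(Y^+\cup Y^-)$ on the subsets of $S^+$ differs from a restriction of $G$ by a constant. It is thus submodular and can be minimized in polynomial time without an oracle. So $\min_{Y^+}G(Y^+\cup Y^-)$ is a GapP function, and its nonnegativity is a PP question.

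With at most logarithmically many sinks, the existence problem is a conjunction of polynomially many such questions. It therefore lies in PP [2, 9]. This proves Theorem 1.2. $\square$
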